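# Asymptotic equivalence for null recurrent diffusions in dimension two and higher: a capacity criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** A diffusion in $\mathbb R^d$, $d\ge2$, with unit diffusion matrix is observed until time $T$. Its drift is the sum of two fields. The first is known and radial, and makes the process null recurrent, with regularly varying return times of index $\alpha\in[0,1)$. The second is unknown, bounded, supported in a cube, and has modulus of smoothness at most $\omega$. The basic example is planar Brownian motion perturbed by a compactly supported drift. We prove that, as $T\to\infty$, this experiment is globally asymptotically equivalent to a mixed Gaussian white noise if and only if $\omega(h)^2$ is negligible compared with the capacity of a ball of radius $h$ as $h\to0$. The critical modulus is $(\log 1/h)^{-1/2}$ in the plane and $h^{d/2-1}$ for $d\ge3$. When the condition holds, the noise can be made homoscedastic by a $T$-dependent transformation of the parameter. When it fails, no Gaussian shift with a scalar random noise level approximates the experiment.

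*Keywords:* capacity; deficiency distance; mixed Gaussian white noise; null recurrence; planar diffusion; variance stabilization

## 1. Introduction

### 1.1. Motivation

Many locally asymptotically normal models have nonparametric versions that are close, in Le Cam's distance, to Gaussian white noise (Brown and Low 1996; Nussbaum 1996). Delattre and Hoffmann (2002) proposed that locally asymptotically *mixed* normal models should correspond in the same way to white noise with a random level. They proved this for Brownian motion on the line perturbed by a compactly supported drift of Sobolev smoothness $\beta>1/2$.

Their paper raises two questions. The first is how much smoothness such an approximation really needs. The second is whether it has a global homoscedastic form, since they showed that the natural equation for a variance-stabilizing transform has no solution.

Their model is recurrent in exactly one other dimension, the plane. There the scale function and the local time, on which their proof rests, do not exist. We answer both questions for the planar model, and more generally for
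$$
dX_t=(b+f)(X_t)\,dt+dW_t,\qquad X_0=x_0\in\mathbb R^d,\quad d\ge 2, \tag{1}
$$
where $b$ is a known radial field satisfying the null recurrence assumption of Section 2.1, and $f$ is unknown and compactly supported. The field $f$ need not be a gradient.

The closest multidimensional result is that of Dalalyan and Reiß (2007). It concerns ergodic diffusions with gradient drift, and gives local equivalence with white noise on attainable neighbourhoods when the Hölder smoothness exceeds $(d-1+\sqrt{2(d-1)^2-1})/2$. This bound equals $1$ in the plane, and its necessity is left open there. For regression the threshold is $d/2$ (Brown and Zhang 1998; Reiß 2008). For null recurrent diffusions, the literature also contains limit theorems (Höpfner and Löcherbach 2003), parametric mixed normality (Höpfner and Kutoyants 2003; Höpfner and Zeller 2017) and rates of estimation (Loukianova and Loukianov 2008).

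### 1.2. Basic facts in the planar case

This subsection is heuristic. Take $d=2$ and $b=0$. By the theorem of Kallianpur and Robbins (1953), for bounded compactly supported $g$,
$$
\frac{2\pi}{\log T}\int_0^T|g(W_t)|^2dt\to\Lambda\int|g|^2\quad\text{in law},
$$
where $\Lambda$ is standard exponential. The effective sample size is thus of order $n=\log T$, and $\Lambda$ is the natural mixing variable.

White noise carries information about every region, whereas the path has zero area. Put
$$
\operatorname{cap}(h)=\begin{cases}1/\log_2(2/h),&d=2,\\ h^{d-2},&d\ge3,\end{cases}\qquad 0<h\le1. \tag{2}
$$
This is the order of the capacity of a ball of radius $h$ inside a fixed larger ball. A square of side $h$ is missed with probability roughly $\exp(-c\,n\operatorname{cap}(h))$, so holes become typical when $n\operatorname{cap}(h)\approx1$. The oscillations of $f$ at that scale are undetectable if $n\omega(h)^2\to0$. This suggests the condition
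$$
\lim_{h\to0}\ \omega(h)^2/\operatorname{cap}(h)=0. \tag{C}
$$

The difficulty is that some holes are far larger than the typical ones. An argument that needs all $h^{-2}$ squares to be visited is confined to $\log(1/h)\lesssim\sqrt n$, whereas (C) concerns $\log(1/h)\approx n$.

### 1.3. Results

For the model (1) and the classes of Section 2.1, condition (C) is necessary and sufficient. Under (C) we obtain local equivalence with a mixed white noise (Theorem 1). We also obtain global equivalence, both in the form used by Delattre and Hoffmann and in a homoscedastic form (Theorem 2). If (C) fails, no Gaussian shift with a scalar random noise level is asymptotically equivalent to the diffusion, whatever transformation of $f$ is used as the signal (Theorem 3).

The main step places $N$ recurrence cycles between two white noises with sample sizes $(1-\varepsilon)N$ and $(1+\varepsilon)N$. A cube that the path visits too much or too little is compensated at a coarser scale, along a sequence of scales whose capacities grow geometrically.

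Several ideas are borrowed. That the mixing variable absorbs a factor close to $1$ was observed by Delattre and Hoffmann (2002, Lemma 2 and Remark 4). Completing a martingale to a deterministic bracket is the device of Dalalyan and Reiß (2006, 2007). Our successive bias corrections are related to the decorrelation method of Deshpande *et al.* (2018). The homoscedastic form uses the spirals of Nash (1954), and the converse uses a sign-guessing problem in the manner of Brown and Zhang (1998).

We do not treat $d=1$, the ergodic case or the boundary index $\alpha=1$, and we give no rate of convergence.

### 1.4. Organization of the paper

Section 2 states the theorems. Section 3 states the comparison for a fixed number of cycles (Proposition 1) and deduces Theorem 1. Section 4 contains the globalization and the proof of Theorem 2. Theorem 3 is proved in Section 5, and Proposition 1 in Section 6. The estimates on cycles are proved in the Appendix.

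## 2. Main results

We write $\delta(\mathbb A,\mathbb B)$ for the infimum, over Markov kernels applied to $\mathbb A$, of the maximal total variation distance to $\mathbb B$. Le Cam's distance $\Delta$ is the larger of the two deficiencies (Le Cam and Yang 2000). A subscript on an experiment denotes restriction of the parameter set.

### 2.1. Statistical model

Let $K=[0,1]^d$. Fix $\rho>0$, an integer $k\ge1$, and a non-decreasing function $\omega:(0,1]\to(0,\infty)$ such that $\omega(0+)=0$ and $\omega(h)/h^k$ is non-increasing. The parameter set $\Sigma$ consists of the fields $f:\mathbb R^d\to\mathbb R^d$ that vanish outside $K$, are continuous on $K$, and satisfy $\|f\|_\infty\le\rho$ and
$$
\Big|\sum_{j=0}^k(-1)^j\binom kj f(x+jy)\Big|\le\omega(|y|_\infty)\qquad\text{whenever }x,\ x+ky\in K,\ y\ne0 .
$$
By Whitney's theorem (Brudnyi 1970), on any cube of side $h$ in $K$ such a field is uniformly within $C\omega(h)$ of a polynomial of degree less than $k$. In particular, the convex set $\Sigma$ is compact for the uniform norm.

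Let $b(x)=b_0(|x|)x/|x|$ with $b_0$ bounded and measurable. Write $P^f$ for the law of the solution of (1), and $\mathbb E^T$ for the experiment of observing $(X_t)_{t\le T}$ with $f\in\Sigma$.

Fix radii $\sqrt d<r_1<r_2$. Let $\sigma_1$ be the first time that $|X|=r_1$. Let $\tau_j$ be the first time after $\sigma_j$ that $|X|=r_2$, and $\sigma_{j+1}$ the first time after $\tau_j$ that $|X|=r_1$. The *$j$th cycle* is $[\sigma_j,\sigma_{j+1}]$. During its *exterior phase* $[\tau_j,\sigma_{j+1}]$, the path avoids $K$ and $|X|$ is a one-dimensional diffusion that does not involve $f$. Hence the durations $S_j=\sigma_{j+1}-\tau_j$ have a common law that is free of $f$.

**Assumption A.** *$S_1<\infty$ almost surely, and $\lambda\mapsto1-\mathrm Ee^{-\lambda S_1}$ is regularly varying at $0$ with index $\alpha\in[0,1)$.*

This assumption is in force throughout. The sequence $\mathbf S=(S_j)_{j\ge1}$ is then i.i.d., and $X$ is null recurrent. Put
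$$
n_T=(1-\mathrm Ee^{-S_1/T})^{-1}.
$$
Let $\Lambda$ have the Mittag-Leffler law with moments $p!/\Gamma(1+\alpha p)$. This law is continuous on $(0,\infty)$, and is standard exponential for $\alpha=0$. Let $m_f$ be the mean occupation density of one cycle when the chain $(X_{\sigma_j})$ is stationary. It is an invariant density of $X$ (Khas'minskii 1960).

For example, if $b(x)=(1-\alpha-d/2)\,x/\max(|x|^2,1)$, the exterior radial motion is a Bessel process of dimension $2-2\alpha$. Assumption A then holds, with $n_T\asymp T^\alpha$ for $\alpha>0$ and $n_T\asymp\log T$ for $\alpha=0$. For $d=2$ and $\alpha=0$ this field is $b=0$.

### 2.2. Local equivalence

By *white noise of precision $w$* we mean the observation
$$
Y(dx)=f(x)\,dx+w(x)^{-1/2}B(dx),\qquad x\in K,
$$
where $B$ is a standard $\mathbb R^d$-valued Gaussian white noise. Its law is denoted by $Q^f(w)$. Precision $0$ means no observation.

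In the experiment $\mathbb F^{T,f_0}$ we observe $\Lambda$ and, given $\Lambda$, white noise of precision $n_T\Lambda m_{f_0}$. For $\eta_T>0$ put $\Sigma_T(f_0)=\{f\in\Sigma:\|f-f_0\|_\infty\le\eta_T\}$.

**Theorem 1.** *Under Assumption A and condition* (C), *for every $x_0$ and every $\eta_T\to0$,*
$$
\sup_{f_0\in\Sigma}\Delta\big(\mathbb E^T_{\Sigma_T(f_0)},\mathbb F^{T,f_0}_{\Sigma_T(f_0)}\big)\to0 .
$$

### 2.3. Global equivalence

Let $u_T\to0$ with $u_T^2n_T\to\infty$. In the experiment $\mathbb G^T$ we observe $\Lambda$ and
$$
Z(dx)=f(x)\,dx+u_T\tilde B(dx),\qquad Y(dx)=f(x)\,dx+\big(n_T\Lambda\, m_{\hat f}(x)\big)^{-1/2}B(dx).
$$
Here $\Lambda,B,\tilde B$ are independent, and $\hat f=\hat f(Z)$ is the estimator of Section 4.1.

A *mixed Gaussian shift* is an experiment in which one observes
$$
\big(V,\ V^{1/2}s(f)+\xi\big). \tag{3}
$$
The *mixing variable* $V\ge0$ has a law free of $f$. The signal $s$ is an arbitrary map into a separable Hilbert space, and $\xi$ is a standard white noise on that space, independent of $V$. For instance, $\mathbb F^{T,f_0}$ is a mixed Gaussian shift.

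**Theorem 2.** *Under Assumption A and condition* (C), *for every $x_0$:*

(i) $\Delta(\mathbb E^T,\mathbb G^T)\to0$;

(ii) *there are maps $\Psi_T:\Sigma\to\ell^2$ such that $\Delta(\mathbb E^T,\mathbb H^T)\to0$, where $\mathbb H^T$ is the observation of $\Lambda$ and $\Psi_T(f)+(n_T\Lambda)^{-1/2}\xi$.*

*Remark 1.* The obstruction found by Delattre and Hoffmann concerns maps whose differential at $f$ is multiplication by $\sqrt{m_f}$. The differential of $\Psi_T$ is only required to be nearly isometric on $L^2(m_f)$. We do not claim that $\Psi_T$ can be chosen independent of $T$.

### 2.4. Necessity

**Theorem 3.** *Suppose that Assumption A holds and* (C) *fails, and let $\eta_T=n_T^{-1/2}$. For every $x_0$ and every family $(\mathbb M^T)$ of mixed Gaussian shifts,*
$$
\limsup_{T\to\infty}\Delta\big(\mathbb E^T_{\Sigma_T(0)},\mathbb M^T_{\Sigma_T(0)}\big)>0 .
$$
*The conclusions of Theorems 1, 2(i) and 2(ii) are then all false.*

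**Corollary 1.** *Under Assumption A, $\mathbb E^T$ is asymptotically equivalent to a family of mixed Gaussian shifts if and only if* (C) *holds. In particular:*

- *for $d=2$, $k=1$ and $\omega(h)=(\gamma+\log 1/h)^{-\gamma}$ with $\gamma>0$, the condition is $\gamma>1/2$;*
- *for $d\ge3$ and $\omega(h)=h^\beta$ with $0<\beta\le k$, the condition is $\beta>d/2-1$.*

*Remark 2.* By Lemma 3 below, $n_T$ matters only up to a factor $1+o(1)$. For $d=2$ and $b=0$ one has $n_T\sim\log T/(2\log(r_2/r_1))$. The Green function of the exterior of a disc gives $m_f(x)\to\pi^{-1}\log(r_2/r_1)$ as $|x|\to\infty$. The local approximation of the planar model is therefore
$$
f(x)\,dx+\Big(\frac{2\pi}{\Lambda\,\bar m_{f_0}(x)\log T}\Big)^{1/2}B(dx),
$$
where $\Lambda$ is standard exponential and $\bar m_{f_0}$ is the invariant density that tends to $1$ at infinity.

## 3. Local approximation

### 3.1. A fixed number of cycles

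Constants $c,C$ are uniform in $f,f_0\in\Sigma$ and in $x_0$ in a bounded set. Let $\mu_j$ be the occupation measure of the $j$th cycle, restricted to $K$. For a cube $Q\subset K$ of volume $|Q|$, call a function $\Phi(\mu_1,\dots,\mu_N)$ *$\lambda$-Lipschitz on $Q$* if
$$
|\Phi(\mu)-\Phi(\mu')|\le\frac{\lambda}{N|Q|}\sum_{j\le N}|\mu_j-\mu_j'|(Q).
$$

**Lemma 1.** *Let $Q\subset K$ be a cube of side $h$.*

(i) *On $K$ we have $c\le m_f\le C$, and $f\mapsto m_f$ is continuous from $\Sigma$ to $C(K)$.*

(ii) *The mean of $\mu_1+\dots+\mu_N$ has density $Nm_f+O(1)$. The time $\tau_1-\sigma_1$, and the time spent in $K$ before $\sigma_1$, have bounded means.*

(iii) *The first cycle meets $Q$ with probability at most $C\operatorname{cap}(h)$.*

(iv) *If $\Phi$ is $\lambda$-Lipschitz on $Q$ and $N\operatorname{cap}(h)\ge1$, then $\mathrm E|\Phi-\mathrm E\Phi|^6\le C\lambda^6(N\operatorname{cap}(h))^{-3}$.*

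The proof is in the Appendix. By the strong Markov property, (ii)–(iv) apply to any run of consecutive cycles, conditionally on its past.

**Lemma 2.** *Let $a_t$ be progressively measurable and zero when $X_t\notin K$, with $\int_0^\infty|a_t|^2dt$ bounded by a constant. Then*
$$
\mathrm E^f\Big[\exp\Big(\int_0^\infty a_t\cdot dW_t-\frac12\int_0^\infty|a_t|^2dt\Big)\,\Big|\,\mathbf S\Big]=1 .
$$

*Proof.* By the theorems of Novikov and Girsanov, the exponential is the density of a probability under which $X$ has the additional drift $a$. This drift vanishes during the exterior phases. So, given the past at $\tau_j$, the law of $S_j$ is unchanged. Hence $\mathbf S$ has the same law under both probabilities. ∎

**Proposition 1.** *Assume* (C) *and fix $\varepsilon\in(0,1)$. Let $N\to\infty$ and $\eta\to0$. There are kernels, depending on $f_0$ but not on $f$, for which the following statements hold up to $o(1)$ in total variation. The error is uniform over $f,f_0\in\Sigma$ with $\|f-f_0\|_\infty\le\eta$, and over bounded $x_0$.*

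(a) *From the first $N$ cycles one can generate $Y$ such that $(\mathbf S,Y)$ has law $\mathcal L(\mathbf S)\otimes Q^f((1-\varepsilon)Nm_{f_0})$. The construction does not involve $x_0$.*

(b) *From $(\mathbf S,Y)$ with law $\mathcal L(\mathbf S)\otimes Q^f((1+\varepsilon)Nm_{f_0})$ one can generate $X'$ such that $(\mathbf S,X')$ has the law of $(\mathbf S,(X_t)_{t\le\sigma_{N+1}})$ under $P^f$.*

The proof occupies Section 6.

### 3.2. A random number of cycles

**Lemma 3.** *Two mixed Gaussian shifts with the same signal and with mixing variables $V,V'$ are at distance at most $e=\sup_t|P(V\le t)-P(V'\le t)|$.*

*Proof.* The quantile functions satisfy $q'(u)\le q(u+e)$ for $0<u<1-e$. With $U$ uniform, the coupling $V'=q'(U)$, $V=q(U+e\bmod1)$ therefore has $P(V'>V)\le e$. Given $V$, draw $V'$ from this coupling. If $V'\le V$, rescale the observation and add independent noise. The other direction is symmetric. ∎

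Let $N_t=\max\{j\ge0:S_1+\dots+S_j\le t\}$. Under Assumption A, $N_t/n_t\to\Lambda$ in law (Darling and Kac 1957; Bingham *et al.* 1987, Chapter 8). Also
$$
\mathrm EN_t\le \exp(1)\sum_{j\ge1}(\mathrm Ee^{-S_1/t})^j\le Cn_t. \tag{4}
$$

Consider the grid $\{j\lfloor\varepsilon n_T\rfloor:0\le j\le\varepsilon^{-2}\}$. Let $\nu^-$ be its largest point not exceeding $N_{(1-\varepsilon)T}$. Let $\nu^+$ be its smallest point exceeding $N_T$, or its largest point if there is none. Both are functions of $\mathbf S$. We write $o_\varepsilon(1)$ for a quantity whose upper limit as $T\to\infty$ tends to $0$ with $\varepsilon$.

**Lemma 4.** *The following hold uniformly in $f$ and in bounded $x_0$.*

(i) *With probability $1-o(1)$, $\nu^-$ coincides with a statistic of $(X_t)_{t\le T}$, and $\sigma_{\nu^-+1}\le T$.*

(ii) *With probability $1-o_\varepsilon(1)$, $\sigma_{\nu^++1}>T$.*

(iii) *If $c_\varepsilon\to1$ as $\varepsilon\to0$, the distribution functions of $c_\varepsilon\nu^\pm/n_T$ are uniformly within $o_\varepsilon(1)$ of that of $\Lambda$.*

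*Proof.* The time $\sigma_1$ is tight, and $\sum_{j\le N_T+1}(\tau_j-\sigma_j)=O_P(n_T)$ by Lemma 1(ii) and (4). Since $\alpha<1$, we have $n_T=o(T)$. So, with probability tending to $1$, the exterior phases take up more than $(1-\varepsilon)T$ of the interval $[0,T]$. This gives (i). Part (ii) holds whenever $\nu^+>N_T$. Part (iii) follows from $n_{(1-\varepsilon)T}\sim(1-\varepsilon)^\alpha n_T$ and the continuity of the law of $\Lambda$. ∎

### 3.3. Proof of Theorem 1

Starting from $\mathbb E^T$, read off $\nu^-$ and the first $\nu^-$ cycles. On $\{\nu^-=N\}$, $N>0$, apply Proposition 1(a). That proposition controls the joint law with $\mathbf S$, and the number of grid points does not depend on $T$. Up to $o(1)$, we therefore obtain $\nu^-$ together with white noise of precision $(1-\varepsilon)\nu^-m_{f_0}$. By Lemmas 3 and 4(iii), this experiment is within $o_\varepsilon(1)$ of $\mathbb F^{T,f_0}$.

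Conversely, the same lemmas turn $\mathbb F^{T,f_0}$ into $\nu^+$ together with white noise of precision $(1+\varepsilon)\nu^+m_{f_0}$, at cost $o_\varepsilon(1)$. Draw $\mathbf S$ from its conditional law given $\nu^+$, and apply Proposition 1(b) with $N=\nu^+$. This yields the path up to $\sigma_{\nu^++1}$, which exceeds $T$ with probability $1-o_\varepsilon(1)$.

Letting $\varepsilon\to0$ proves the theorem, uniformly over bounded $x_0$. ∎

## 4. Globalization

We use three standard facts about Gaussian shifts.

- If $D,D'$ are bounded linear maps with $\|Dg\|\ge\|D'g\|$ for all $g$, then $D'f+\xi$ can be generated from $Df+\xi$.
- One observation of precision $w+w'$ is equivalent to two independent observations of precisions $w$ and $w'$.
- The laws of $s+\xi$ and $s'+\xi$ are within $\|s-s'\|$ in total variation.

Applying Lemma 3 to $\Lambda$ and $\varepsilon+(1+2\varepsilon)\Lambda$ gives the following *splitting principle*. At cost $o_\varepsilon(1)$, a shift with mixing variable $n_T\Lambda$ can be replaced by two independent shifts with the same signal and with mixing variables $\varepsilon n_T$ and $(1+2\varepsilon)n_T\Lambda$.

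### 4.1. Preliminary estimators

All estimators take their values in a fixed countable dense subset of $\Sigma$.

*From white noise.* Let $(e_l)$ be an orthonormal basis of $L^2(K;\mathbb R^d)$ and put $\theta_l(f)=\int f\cdot e_l$. Given white noise $Z$ of precision $u^{-2}$, let $\hat f$ minimize $\sum_l2^{-l}|\theta_l(\cdot)-Z(e_l)|$ up to an error $u$. Then
$$
\mathrm E\sum_l2^{-l}|\theta_l(\hat f-f)|\le3u. \tag{5}
$$
By compactness of $\Sigma$, it follows that $\|\hat f-f\|_\infty\to0$ in probability as $u\to0$, uniformly in $f$.

*From $N$ cycles.* On each cube $Q$ of a fixed partition of $K$, take
$$
\frac{\int 1_Q(X_t)\,(dX_t-b(X_t)dt)}{\int1_Q(X_t)\,dt}.
$$
By Lemma 1, the denominator exceeds $cN|Q|$ with probability tending to $1$, and the martingale part of the numerator has variance $O(N)$. The error is thus at most the oscillation of $f$ on $Q$ plus $o_P(1)$. Refining the partition slowly and choosing a nearly closest point of the dense set gives an estimator that is uniformly consistent in the uniform norm.

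### 4.2. A gluing lemma

Consider two properties of a family $(\mathbb A^T)$ of experiments with parameter set $\Sigma$.

**(L)** From $\mathbb A^T$ one can generate a uniformly consistent estimator $\hat f$ and, conditionally on $\hat f$, an observation from $\mathbb F^{T,\hat f}$.

**(U)** For every $\eta_T\to0$ and every $f_0\in\Sigma$, one can generate $\mathbb A^T_{\Sigma_T(f_0)}$ from $\mathbb F^{T,f_0}_{\Sigma_T(f_0)}$.

We say that a property holds *with error $e$* if the total variation error, maximized over $f$ and $f_0$, has upper limit at most $e$.

**Lemma 5.** *If $\mathbb A^T$ satisfies* (L) *with error $e$ and $\mathbb B^T$ satisfies* (U) *with error $e'$, then $\limsup\delta(\mathbb A^T,\mathbb B^T)\le e+e'$.*

*Proof.* Choose $\eta_T\to0$ such that $f\in\Sigma_T(\hat f)$ with probability tending to $1$, uniformly in $f$. On each of the countably many events $\{\hat f=f_0\}$, apply the kernel of (U) with centre $f_0$. ∎

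### 4.3. Proof of Theorem 2(i)

We check (L) and (U) with error $0$ for both experiments.

For $\mathbb E^T$, property (U) is contained in Theorem 1. For (L), let $N\to\infty$ so slowly that $\sigma_{N+1}\le\sqrt T$ with probability tending to $1$, uniformly in $f$. Compute $\hat f$ from the first $N$ cycles. At time $\sigma_{N+1}$ the diffusion starts afresh on the sphere of radius $r_1$. Apply the first half of Section 3.3, with centre $\hat f$, to the next $T-\sqrt T$ units of time. Since $n_{T-\sqrt T}\sim n_T$, Lemma 3 gives (L).

The experiment $\mathbb G^T$ satisfies (L) by definition. For (U), split $\mathbb F^{T,f_0}$. The first part has precision $\varepsilon n_Tm_{f_0}\ge u_T^{-2}$ for large $T$, and so yields $Z$. By Lemma 1(i), $m_{\hat f}\le(1+2\varepsilon)m_{f_0}$ with probability tending to $1$, and on this event the second part yields $Y$. Since $\varepsilon$ is arbitrary, (U) holds with error $0$. Lemma 5 concludes the proof. ∎

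### 4.4. Proof of Theorem 2(ii)

**Lemma 6.** *For each $\varepsilon>0$ there are a basis $(e_l)$, an integer $D$ and a differentiable map $\Psi^\varepsilon$ from $L^2(K;\mathbb R^d)$ to a separable Hilbert space, one of whose components is a positive multiple of the identity, such that for $f,f'\in\Sigma$ and all $g$,*
$$
(1-\varepsilon)\int|g|^2m_f\le\|d\Psi^\varepsilon_f(g)\|^2\le(1+\varepsilon)\int|g|^2m_f, \tag{6}
$$
$$
\|\Psi^\varepsilon(f')-\Psi^\varepsilon(f)-d\Psi^\varepsilon_f(f'-f)\|\le C_\varepsilon\|f'-f\|_\infty\sum_{l\le D}|\theta_l(f'-f)|. \tag{7}
$$

*Proof.* Let $a_0^2=\frac12\inf_{f\in\Sigma}\inf_Km_f$. By Lemma 1(i), the functions $m_f$ are equicontinuous on $K$. Partition $K$ into cubes on which they all oscillate by at most $\varepsilon a_0^2/2$. Choose a basis in which each $e_l$ is supported in one of these cubes, say $Q(l)$.

The coordinates $\theta_l$ separate the points of the compact set $\Sigma$. By the Stone–Weierstrass theorem, there are polynomials $a_Q$ in finitely many coordinates such that
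$$
|a_0^2+a_Q(f)^2-m_f(x)|\le\varepsilon m_f(x)/2,\qquad x\in Q,\ f\in\Sigma .
$$
Write $a_l=a_{Q(l)}$ for $l\ge1$, identify $\mathbb C$ with $\mathbb R^2$, and set
$$
\Psi^\varepsilon(f)=\Big(a_0f,\ \big(\lambda^{-1}a_l(f)e^{\mathrm i\lambda\theta_l(f)}\big)_{l\le D},\ \big(a_l(f)\theta_l(f)\big)_{l>D}\Big).
$$

The part of the differential in which the $a_l$ are held fixed has squared norm $\sum_Q(a_0^2+a_Q(f)^2)\int_Q|g|^2$. The remaining part has squared norm at most
$$
C'\Big(D\lambda^{-2}+\sum_{l>D}\theta_l(f)^2\Big)\int|g|^2,
$$
where $C'$ depends only on the polynomials. By compactness, the tail sum tends to $0$ uniformly on $\Sigma$. Take $D$ large, and in particular so large that the polynomials involve only $\theta_1,\dots,\theta_D$. Then take $\lambda$ large. This gives (6).

For (7), the first component is linear and the second is a smooth function of $\theta_1,\dots,\theta_D$. The remainder of the third has coordinates
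$$
[a_l(f')-a_l(f)]\,\theta_l(f'-f)+[a_l(f')-a_l(f)-(da_l)_f(f'-f)]\,\theta_l(f).
$$
Each component therefore obeys the stated bound. ∎

Let $\varepsilon\le1/2$, and let $\mathbb H^{T,\varepsilon}$ be the shift with signal $\Psi^\varepsilon$ and mixing variable $n_T\Lambda$. Split either $\mathbb H^{T,\varepsilon}$ or $\mathbb F^{T,f_0}$. In both cases the first part yields white noise of precision $c\varepsilon n_T$, and hence an estimator $\hat f$. By (5) and (7), the signal $\Psi^\varepsilon(f)$ differs by $o_P(n_T^{-1/2})$ from the tangent signal
$$
\Psi^\varepsilon(\hat f)+d\Psi^\varepsilon_{\hat f}(f-\hat f).
$$
The two signals can therefore be interchanged, at cost $o(1)$, in an independent observation whose mixing variable is $O_P(n_T)$.

If we start from $\mathbb H^{T,\varepsilon}$, the second part yields white noise of precision $n_T\Lambda m_{\hat f}$, by (6) and the inequality $(1+2\varepsilon)(1-\varepsilon)\ge1$. If we start from $\mathbb F^{T,f_0}$ with $f\in\Sigma_T(f_0)$, then $(1+2\varepsilon)m_{f_0}\ge(1+\varepsilon)m_{\hat f}$ with probability tending to $1$. By (6), the second part then yields the tangent signal with mixing variable $n_T\Lambda$.

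Thus $\mathbb H^{T,\varepsilon}$ satisfies (L) and (U) with errors that tend to $0$ with $\varepsilon$. By Lemma 5, $\Delta(\mathbb G^T,\mathbb H^{T,\varepsilon})=o_\varepsilon(1)$. Taking $\Psi_T=\Psi^{\varepsilon_T}$ with $\varepsilon_T\to0$ slowly enough gives
$$
\Delta(\mathbb G^T,\mathbb H^T)\to0. \tag{8}
$$
Together with part (i), this proves part (ii). ∎

The proof of (8) did not use condition (C).

## 5. Proof of Theorem 3

By (8), the last assertion follows from the first.

Since (C) fails, there is a sequence of dyadic $h\to0$ with $\omega(h)^2\ge c\operatorname{cap}(h)$. Fix a small $q>0$, and choose $T\to\infty$ along this sequence so that $n=n_T$ satisfies $n\operatorname{cap}(h)=q$. Partition $K$ into $J=h^{-d}$ cubes $Q$. Let $\psi\ne0$ be a smooth field with compact support in $(0,1)^d$ and $|\psi|\le1$, and let $\psi_Q$ be its copy on $Q$. For $\zeta\in\{\pm1\}^J\cup\{0\}$ put
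$$
f_\zeta=an^{-1/2}\sum_Q\zeta_Q\psi_Q .
$$
The $k$th differences of $f_\zeta$ with step size $t$ are at most $Can^{-1/2}\min(1,(t/h)^k)$, while $\omega(t)\ge\omega(h)\min(1,(t/h)^k)$. So $f_\zeta\in\Sigma_T(0)$ for large $T$, provided $0<a\le c'\sqrt q\le1$. The constants below do not depend on $a$ or $q$.

Give $\zeta$ the uniform prior on $\{\pm1\}^J$. The statistician announces $\hat\zeta\in\{\pm1\}^J$ and gains $\operatorname{sign}\sum_Q\hat\zeta_Q\zeta_Q$. In asymptotically equivalent experiments the optimal mean gains differ by $o(1)$.

Suppose that the likelihood ratio of $f_\zeta$ against $0$ is $\mathcal Z=\exp(M-v/2)$, with $v\ge0$ and $\mathrm E^0M=0$. The variable $\mathcal Z-1-M$ is centred and at least $-v/2$, so $\mathrm E^0|\mathcal Z-1-M|\le\mathrm E^0v$. If moreover $M=\sum_Q\zeta_QM_Q$, the mean gain is therefore
$$
\gamma_J\,\mathrm E^0\sum_Q\hat\zeta_QM_Q+O\big(\max_\zeta\mathrm E^0v\big),\qquad\gamma_J=J^{-1}\mathrm E\Big|\sum_Q\zeta_Q\Big|\asymp J^{-1/2}. \tag{9}
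$$

### 5.1. The gain in the diffusion experiment

Here $M_Q=an^{-1/2}\int_0^T\psi_Q(X_t)\cdot dW_t$, which vanishes if $Q$ is not visited. By (4), the mean number of cycles started before $T$ is at most $Cn$. Lemma 1(ii) gives $\mathrm E^0v=\sum_Q\mathrm E^0M_Q^2\le Ca^2$.

By Lemma 1(iii), these cycles visit at most $CqJ$ cubes on average. The path before $\sigma_1$ is a compact set of zero volume, so it visits $o(J)$ cubes on average. By (9) and the Cauchy–Schwarz inequality, the optimal gain is at most
$$
Ca\sqrt q+Ca^2+o(1). \tag{10}
$$

### 5.2. The gain in an equivalent mixed Gaussian shift

Assume that a family of shifts (3) is asymptotically equivalent to the diffusion on $\Sigma_T(0)$. Write $s_\zeta=s(f_\zeta)$ and translate so that $s_0=0$. Put
$$
p_Q=a^2\int|\psi_Q|^2m_0\asymp a^2/J,\qquad p=\sum_Qp_Q .
$$

*Step 1: distances.* For $0<t<1$, Girsanov's formula shows that the Hellinger integral of order $t$ between $f=f_\zeta$ and $f'=f_{\zeta'}$ in $\mathbb E^T$ is
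$$
\mathrm E^{tf+(1-t)f'}\exp\Big(-\frac{t(1-t)}2\int_0^T|f-f'|^2(X_u)\,du\Big).
$$
The function $n|f-f'|^2$ is bounded by $4a^2$. Apply Lemma 1(ii) and (iv), with $Q=K$, at each grid point of Section 3.2, and then use Lemma 4 and Lemma 1(i). Uniformly in $\zeta,\zeta'$, the Hellinger integral equals
$$
\mathrm E\exp\Big(-\frac{t(1-t)}2\Lambda\sum_Qp_Q(\zeta_Q-\zeta'_Q)^2\Big)+o(1).
$$
In the shift it equals $\mathrm E\exp(-\frac12t(1-t)V\|s_\zeta-s_{\zeta'}\|^2)$. Hellinger integrals are monotone under kernels and uniformly continuous in total variation, so these two expressions differ by $o(1)$ uniformly.

Rescale $V$ and $s$ so that $\|s_{(1,\dots,1)}\|^2=p$. The Laplace transform of $V$ then converges to that of $\Lambda$ on an interval. By analyticity, $V\to\Lambda$ in law, and the transforms converge uniformly on $[0,\infty)$. The limit is strictly decreasing, so
$$
\|s_\zeta-s_{\zeta'}\|^2=\sum_Qp_Q(\zeta_Q-\zeta'_Q)^2+o(1),\qquad\text{uniformly in }\zeta,\zeta'\in\{\pm1\}^J\cup\{0\}. \tag{11}
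$$

*Step 2: the signal is nearly linear.* Expand $\zeta\mapsto s_\zeta$ in Walsh functions on $\{\pm1\}^J$, and let $w_r$ be the squared $L^2$ norm of its part of degree $r$. By (11), $\langle s_\zeta,s_{\zeta'}\rangle=\sum_Qp_Q\zeta_Q\zeta'_Q+o(1)$. Average this over independent pairs $(\zeta_Q,\zeta'_Q)$ of uniform signs with correlation $x$. We obtain
$$
\sum_{r\ge0}x^rw_r=xp+o(1).
$$
The values $x=0,\frac12,1$ give $w_0+\sum_{r\ge2}w_r=o(1)$. Hence there are vectors $v_Q$ with $s_\zeta=\sum_Q\zeta_Qv_Q+o(1)$ in $L^2$ of the prior.

Apply (11) to $\zeta$ and to $\zeta$ with the signs in a set $\mathcal B$ reversed, and average over $\zeta$. This gives
$$
\sum_{Q\in\mathcal B}\|v_Q\|^2=\sum_{Q\in\mathcal B}p_Q+o(1),
$$
uniformly in $\mathcal B$. Taking $\mathcal B=\{Q:\|v_Q\|^2<p_Q/2\}$ shows that this set has $o(J)$ elements. Therefore $\sum_Q\|v_Q\|\ge ca\sqrt J$ for large $T$.

*Step 3: a decision rule.* Fix a compact interval in $(0,\infty)$ that contains $\Lambda$ with probability greater than $1/2$. When $V$ lies in it, let $\hat\zeta_Q$ be the sign of the observation evaluated at $v_Q$. Otherwise announce a fixed vector, which has mean gain $0$.

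Conditionally on $V$ in the interval, (9) applies with $M_Q=V^{1/2}\xi(v_Q)$ and $v\le Ca^2+o(1)$. The nonlinear part of $s_\zeta$ adds an error $o(1)$. The mean gain is thus at least $ca-Ca^2-o(1)$. This contradicts (10) if we choose first $q$ and then $a$ small enough. ∎

## 6. Proof of Proposition 1

### 6.1. Notation and structure of the proof

Put $w=m_{f_0}$ and $g=f-f_0$, and assume $\eta\le1$. Inner products and norms are those of $L^2(K,w)$. Operators act on vector fields coordinate by coordinate. It suffices to prove the proposition for small $\varepsilon$, with $C\varepsilon$ in place of $\varepsilon$.

Two parameters will be fixed: first a large power $L$ of $2^{\max(d-2,1)}$, and then a large $\kappa$. The constants $C$ and $A$ do not depend on $\varepsilon$, $L$ or $\kappa$.

Define $I$ by $\kappa\le NL^{-I}<\kappa L$. For $0\le i\le I$, define $h_i$ by $\operatorname{cap}(h_i)=L^{i-I}$. These numbers are dyadic, $h_I=1$, and
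$$
\kappa L^i\le N\operatorname{cap}(h_i)<\kappa L^{i+1}. \tag{12}
$$
Let $\mathcal Q_i$ be the partition of $K$ into cubes of side $h_i$. The *children* of $Q\in\mathcal Q_i$ are the cubes of $\mathcal Q_{i-1}$ that it contains.

Let $\mathcal P(Q)$ be the space of polynomials of degree less than $k$ on $Q$, extended by zero. Since $c\le w\le C$,
$$
\|\varphi\|_\infty^2\le C\|\varphi\|^2/|Q|,\qquad\varphi\in\mathcal P(Q). \tag{13}
$$
Put $\mathcal V_i=\bigoplus_{Q\in\mathcal Q_i}\mathcal P(Q)$, so that $\mathcal V_0\supset\dots\supset\mathcal V_I$, and put $\mathcal V_{I+1}=\{0\}$. Let $\Pi_i$ be the orthogonal projection onto $\mathcal V_i$, and let $g_i=\Pi_ig$. Set $\omega_i=\omega(h_i)$ and $\omega_{I+1}=1$. By (13), the projections are bounded in the uniform norm, so Whitney's theorem gives $\|g-g_i\|_\infty\le C\omega_i$.

Condition (C) enters only through
$$
\sum_{i=0}^{I+1}\sqrt N\,\omega_iL^{-i}\to0\qquad(N\to\infty). \tag{14}
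$$
Indeed, by (C) and (12), $N\omega_i^2\le C\kappa L^{i+1}$ for all $i$, and $N\omega_i^2\to0$ for each fixed $i$. Dominated convergence gives (14).

For a run of $N'$ consecutive cycles and a cube $Q$ of side $h$, define the Gram operator $G_Q$ on $\mathcal P(Q)$ by
$$
\langle G_Q\varphi,\varphi'\rangle=\frac1{N'}\sum_j\int\varphi\varphi'\,d\mu_j .
$$
By (13), its entries in an orthonormal basis are $C$-Lipschitz on $Q$ as functions of these $N'$ cycles. Their means differ from the entries of the identity by $O(\|m_f-w\|_\infty+1/N')$. If $N'\operatorname{cap}(h)\ge\varepsilon\kappa/2\ge1$ and $\eta$ is small enough, Lemma 1 therefore gives
$$
\mathrm E\big[\|G_Q-\mathrm{Id}\|\ \big|\ \text{past of the run}\big]\le C(\varepsilon\kappa)^{-1/2}. \tag{15}
$$

In both directions of the proof, each cube $Q$ leaves a defect $z(Q)$ for its parent to deal with. Section 6.2 shows that the mean defect at level $i$ is $O(L^{-2i})$. Sections 6.3 and 6.4 construct the kernels and bound their errors by means of (14).

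### 6.2. Decay of the defects

Put $t_i=\varepsilon^24^{-i}$. Given non-negative variables $z(Q)$, let $\bar z(Q)$ be the average of $z$ over the children of $Q$, and put $\beta_i=\max_{Q\in\mathcal Q_i}\mathrm Ez(Q)$.

**Lemma 7.** *Let $A\ge1$, $L\ge4^5A^6$ and $\vartheta=A\varepsilon^{-2}\kappa^{-1/2}$. Suppose that $z(Q)$ is an $A^{i+1}/\varepsilon$-Lipschitz function of $(\mu_1,\dots,\mu_N)$ on $Q$, for each $Q\in\mathcal Q_i$. Suppose also that $\beta_0\le\vartheta$ and*
$$
\mathrm Ez(Q)\le A\,\mathrm E(\bar z(Q)-t_i)_++\vartheta\beta_{i-1},\qquad Q\in\mathcal Q_i,\ i\ge1 .
$$
*If $\kappa$ is large enough in terms of $A,L,\varepsilon$, then $\beta_i\le\varepsilon^2L^{-2i}/8$ for all $i\le I$.*

*Proof.* The claim holds for $i=0$ when $\kappa$ is large. Assume it for $i-1$, and let $Q\in\mathcal Q_i$. Then $\mathrm E\bar z(Q)\le t_i/2$, and $\bar z(Q)$ is $A^i/\varepsilon$-Lipschitz on $Q$. By Lemma 1(iv) and (12),
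$$
\mathrm E(\bar z-t_i)_+\le(2/t_i)^5\,\mathrm E|\bar z-\mathrm E\bar z|^6\le C\varepsilon^{-16}\kappa^{-3}(4^5A^6L^{-3})^i\le C\varepsilon^{-16}\kappa^{-3}L^{-2i}.
$$
The induction closes once $AC\varepsilon^{-16}\kappa^{-3}\le\varepsilon^2/16$ and $\vartheta\le L^{-2}/2$. ∎

### 6.3. From white noise to the path: proof of (b)

*A modified drift.* At time $\sigma_1$ declare every cube of every level open. At each time $t\in[\sigma_1,\sigma_{N+1}]$ with $X_t\in K$, *charge* the smallest open cube containing $X_t$, and let $i(t)$ be its level. If there is no such cube, put $i(t)=I+1$. Cubes close according to two rules.

- A cube $Q\in\mathcal Q_0$ closes when the quadratic form $\varphi\mapsto\int\varphi(X_t)^2dt$ on $\mathcal P(Q)$, taken over the times charged to $Q$, reaches operator norm $(1+\varepsilon)N$.
- A cube $Q\in\mathcal Q_i$ with $i\ge1$ closes when the total time charged to it reaches $t_iN|Q|$.

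The process $i(t)$ is non-anticipating and does not involve $f$. For $\theta\in\mathcal V_0^d$, put $a^\theta_t=(\Pi_{i(t)}\theta)(X_t)$ at the times just considered, and $a_t^\theta=0$ at all other times. By (13),
$$
\int|a_t^\theta|^2dt\le(1+\varepsilon)N\|\theta\|^2+CN\sum_{i\ge1}t_i\|\Pi_i\theta\|^2\le N^*\|\theta\|^2,\qquad N^*=(1+C\varepsilon)N .
$$
Let $\tilde P^\theta$ be obtained from $P^{f_0}$ by adding the drift $a^\theta$. Since $a^\theta$ is linear in $\theta$, the density of $\tilde P^\theta$ has the form $\exp(\langle\theta,M\rangle-\frac12\langle\theta,\mathcal J\theta\rangle)$, with a random operator $0\le\mathcal J\le N^*$.

*The modified path can be generated exactly.* Adjoin the observation
$$
M'=(N^*-\mathcal J)\theta+(N^*-\mathcal J)^{1/2}\xi,
$$
where $\xi$ is an independent standard Gaussian vector. The joint likelihood ratio becomes
$$
\exp\big(\langle\theta,M+M'\rangle-\tfrac12N^*\|\theta\|^2\big).
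$$
By Lemma 2, its conditional mean given $\mathbf S$ is $1$ for every $\theta$. It follows that, under the parameter $\theta$, the vector $(M+M')/N^*$ has law $\mathcal N(\theta,\mathrm{Id}/N^*)$ and is independent of $\mathbf S$. By the factorization criterion, the conditional law of the path given $(\mathbf S,M+M')$ is free of $\theta$.

Take white noise of precision $N^*w$, subtract $f_0$, and project onto $\mathcal V_0^d$. The result has law $\mathcal N(g_0,\mathrm{Id}/N^*)$. Applying the conditional law above to this vector and $\mathbf S$ generates $(\mathbf S,X)$ with its exact law under $\tilde P^{g_0}$.

*The modification is negligible.* Call the *overflow* of $Q$ the time spent in $Q$ during the $N$ cycles that is charged neither to $Q$ nor to a smaller cube. We construct $z(Q)$ so that the overflow is at most $N|Q|z(Q)$.

Let $Q\in\mathcal Q_0$, and compute $G_Q$ from all $N$ cycles. The overflow vanishes unless $\|G_Q-\mathrm{Id}\|\ge\varepsilon$, and it is at most $N\langle G_Q1_Q,1_Q\rangle\le CN|Q|\,\|G_Q\|$. We may therefore take
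$$
z(Q)=C\varepsilon^{-1}\|G_Q-\mathrm{Id}\|.
$$
For $Q\in\mathcal Q_i$ with $i\ge1$, the closing rule allows us to take $z(Q)=(\bar z(Q)-t_i)_+$.

All these variables are $C/\varepsilon$-Lipschitz on their cubes. By (15), Lemma 7 applies under $P^f$. So, for $1\le i\le I+1$, the mean time during which $i(t)=i$ is at most $N\beta_{i-1}\le NL^{2-2i}$. For $i=0$ it is at most $CN$. The Kullback–Leibler divergence between $P^f$ and $\tilde P^{g_0}$ up to time $\sigma_{N+1}$ is thus
$$
\frac12\mathrm E^f\int_0^{\sigma_{N+1}}|g(X_t)-a_t^{g_0}|^2dt\le C\eta^2+CL^2\sum_{i=0}^{I+1}N\omega_i^2L^{-2i},
$$
where the first term accounts for $[0,\sigma_1]$. This tends to $0$ by (14). Under both laws, $(S_j)_{j>N}$ is independent of the path up to $\sigma_{N+1}$ and has the same distribution. Pinsker's inequality proves (b). ∎

### 6.4. From the path to white noise: proof of (a)

*Estimates at each level.* Form consecutive runs $0,1,\dots,I$ of cycles, with lengths
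$$
N^{(0)}=\lfloor(1-\varepsilon)N\rfloor,\qquad N^{(i)}=\lfloor\varepsilon2^{-i}N\rfloor\quad(i\ge1).
$$
Their total length is at most $N$. Since $2^I\le\sqrt N$, we have $N^{(i)}\ge\varepsilon2^{-i-1}N$ for large $N$. For $Q\in\mathcal Q_i$, let $G_Q$ now be the Gram operator of run $i$. It satisfies (15).

During run $i$, record the path in each $Q\in\mathcal Q_i$ until the form $\varphi\mapsto\int\varphi(X_t)^2dt$ on $\mathcal P(Q)$ reaches operator norm $(1+\varepsilon)N^{(i)}$. Let $\mathcal T_i$ be the set of recorded times. For bounded $u$, define $H_iu\in\mathcal V_i$ and the statistic $\hat g_i\in\mathcal V_i^d$ by
$$
\langle H_iu,\varphi\rangle=\frac1{N^{(i)}}\int_{\mathcal T_i}(u\varphi)(X_t)\,dt,\qquad
\langle\hat g_i,\varphi\rangle=\frac1{N^{(i)}}\int_{\mathcal T_i}\varphi(X_t)\big(dX_t-(b+f_0)(X_t)dt\big),
$$
for $\varphi\in\mathcal V_i$. The $d$ coordinates of $\hat g_i-H_ig$ are terminal values of orthogonal martingales, each with bracket $H_i/N^{(i)}$ on $\mathcal V_i$.

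On $\mathcal P(Q)$ we have $0\le H_i\le1+\varepsilon$, and $H_i=G_Q$ whenever $\|G_Q-\mathrm{Id}\|<\varepsilon$. Hence
$$
\|(\mathrm{Id}-H_i)|_{\mathcal P(Q)}\|^2\le\gamma(Q):=\min(1,\|G_Q-\mathrm{Id}\|/\varepsilon). \tag{16}
$$
The Cauchy–Schwarz inequality also gives
$$
\|1_QH_iu\|^2\le C|Q|\,\|u\|_\infty^2. \tag{17}
$$

*Successive corrections.* Run $i$ is used to estimate the bias left by the earlier runs. We construct weights $U_i$ and residuals $R_i$. Both are operators from $\mathcal V_i$ to $\mathcal V_0$ that map $\mathcal P(Q)$ to functions supported in $Q$. They will satisfy
$$
\|R_i|_{\mathcal P(Q)}\|^2\le z(Q),\qquad Q\in\mathcal Q_i. \tag{18}
$$
Start with $U_0=\mathrm{Id}$, $R_0=\mathrm{Id}-H_0$ and $z(Q)=\gamma(Q)$ on $\mathcal Q_0$.

Let $i\ge1$, $Q\in\mathcal Q_i$ and $\varphi\in\mathcal P(Q)$. Summing (18) over the children of $Q$ and using (13), we get
$$
\|R_{i-1}\varphi\|^2\le C_1\bar z(Q)\|\varphi\|^2,
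$$
where $C_1$ does not depend on the number of children. On $\mathcal P(Q)$ define
$$
\chi=\min\big(1,\sqrt{t_i/\bar z(Q)}\big),\qquad U_i=\chi R_{i-1},\qquad R_i=R_{i-1}-U_iH_i=(1-\chi)R_{i-1}+U_i(\mathrm{Id}-H_i).
$$
The weight $U_i$ is known before run $i$ starts, and
$$
\|U_i|_{\mathcal P(Q)}\|^2\le C_1\min(\bar z(Q),t_i). \tag{19}
$$
Since $(1-\chi)^2\bar z\le(\bar z-t_i)_+$, (16) and (19) show that (18) holds with
$$
z(Q)=2C_1\big[(\bar z(Q)-t_i)_++\min(\bar z(Q),t_i)\,\gamma(Q)\big].
$$

We check the hypotheses of Lemma 7. As a function of all $N$ cycles, $\gamma(Q)$ is $CN/(\varepsilon N^{(i)})$-Lipschitz on $Q$. The expression in square brackets is $1$-Lipschitz in $\bar z$ and $t_i$-Lipschitz in $\gamma$. The Lipschitz constants $\lambda_i$ of $z$ at level $i$ therefore satisfy
$$
\lambda_0\le C/\varepsilon,\qquad\lambda_i\le2C_1(\lambda_{i-1}+C).
$$
So $\lambda_i\le A^{i+1}/\varepsilon$ for a suitable $A$. Moreover, $\bar z(Q)$ depends only on the runs before run $i$. By (15), $\beta_0\le C\varepsilon^{-3/2}\kappa^{-1/2}$ and
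$$
\mathrm E[\bar z(Q)\gamma(Q)]\le C\varepsilon^{-3/2}\kappa^{-1/2}\beta_{i-1}.
$$
Lemma 7 now gives $\beta_i\le L^{-2i}$.

*The bias.* Put $\hat g=\sum_{i=0}^IU_i\hat g_i$, and write
$$
\hat g=g_0+M+\mathfrak b,\qquad M=\sum_{i=0}^IU_i(\hat g_i-H_ig).
$$
With $R_{-1}=\mathrm{Id}$ we have $U_iH_ig_i=R_{i-1}g_i-R_ig_i$. Summation by parts gives
$$
\mathfrak b=\sum_{i=0}^IU_iH_i(g-g_i)-\sum_{i=0}^IR_i(g_i-g_{i+1}).
$$
By (17) and (19), the $i$th term of the first sum has mean squared norm at most $C\beta_{i-1}\omega_i^2$, where $\beta_{-1}=1$. By (18), the $i$th term of the second sum has mean squared norm at most $C\beta_i\omega_{i+1}^2$. Hence (14) yields
$$
\sqrt N\,\mathrm E^f\|\mathfrak b\|\le CL\sum_{i=0}^{I+1}\sqrt N\,\omega_iL^{-i}\to0. \tag{20}
$$

*The noise.* Because the weights are predictable, $M$ is the terminal value of a martingale. Its bracket, in each coordinate, is the observable operator $\mathcal J=\sum_iU_iH_iU_i^*/N^{(i)}$. By (19),
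$$
\|\mathcal J\|\le\frac{1+\varepsilon}{N^{(0)}}+C\sum_{i\ge1}\frac{t_i}{N^{(i)}}\le\frac{1+C\varepsilon}N .
$$
Let $v$ be the last bound plus $\varepsilon/N$. With an independent standard Gaussian vector $\xi$ in $\mathcal V_0^d$, form
$$
\hat g+(v-\mathcal J)^{1/2}\xi .
$$
Given the whole path, this vector is Gaussian with covariance at least $\varepsilon/N$. Deleting $\mathfrak b$ therefore changes its joint law with $\mathbf S$ by at most $\sqrt{N/\varepsilon}\,\mathrm E^f\|\mathfrak b\|$, which tends to $0$ by (20). By Lemma 2, for every $u\in\mathcal V_0^d$,
$$
\mathrm E^f\big[\exp\langle u,M+(v-\mathcal J)^{1/2}\xi\rangle\,\big|\,\mathbf S\big]=\exp(v\|u\|^2/2).
$$
So the vector without $\mathfrak b$ has law $\mathcal N(g_0,v\,\mathrm{Id})$ and is independent of $\mathbf S$.

Finally, add independent centred white noise of variance $v$ on the orthogonal complement of $\mathcal V_0^d$, and add $f_0$. This produces white noise of precision $w/v$ with signal $f_0+g_0$. Replacing that signal by $f$ costs at most
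$$
v^{-1/2}\|g-g_0\|\le C\sqrt N\,\omega_0\to0 .
$$
Since $1/v\ge(1-C\varepsilon)N$, this proves (a). ∎

## Appendix. Proof of Lemma 1

Let $\Gamma_f$ be the Green function of $X$ killed on leaving the ball of radius $r_2$. The drift $b+f$ is uniformly bounded, so the exit time has uniformly exponential tails. We use three classical consequences of the Gaussian bounds, the Harnack inequality and the interior Hölder estimates for $\frac12\Delta$ plus a bounded drift (Aronson 1968). Their constants depend only on $d$, the radii and the bound on the drift.

1. For $|x|,|y|\le r_1$, we have $\Gamma_f(x,y)\asymp1/\operatorname{cap}(\min(|x-y|,1))$.
2. The functions $\Gamma_f(x,\cdot)$, for $|x|=r_1$ and $f\in\Sigma$, are equicontinuous on $K$.
3. The exit distributions from any two points of the sphere $|x|=r_1$ are comparable up to a constant factor.

*Parts (i) and (ii).* By fact 3, the chain $(X_{\sigma_j})$ satisfies Doeblin's condition uniformly in $f$. It converges geometrically in total variation to its stationary law $\pi_f$. On $K$, the mean of $\mu_j$ has density $\mathrm E\,\Gamma_f(X_{\sigma_j},\cdot)$, and $m_f=\int\pi_f(dx)\Gamma_f(x,\cdot)$. Together with fact 1 and the bound on exit times, this proves (ii) and the bounds in (i).

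By Girsanov's formula, the laws of one cycle under $f$ and $f'$, from the same starting point, are within $C\|f-f'\|_\infty$ in total variation. By Doeblin's condition, the same holds for $\pi_f$ and $\pi_{f'}$. Since $\mu_1(K)$ has a bounded second moment, $f\mapsto m_f$ is continuous into $L^1(K)$. Fact 2 upgrades this to continuity into $C(K)$.

*Part (iii).* By fact 1,
$$
\int_Q\Gamma_f(x,y)\,dy\le C|Q|\quad(|x|=r_1),\qquad\int_Q\Gamma_f(x,y)\,dy\asymp\frac{|Q|}{\operatorname{cap}(h)}\quad(x\in\bar Q).
$$
The strong Markov property at the hitting time of $\bar Q$ gives (iii). Kac's moment formula also gives, for integers $p\ge1$ and $|x|=r_1$,
$$
\mathrm E_x\,\mu_1(Q)^p\le C_p|Q|^p\operatorname{cap}(h)^{1-p}. \tag{21}
$$

*Part (iv).* The conditional mean of $\Phi$ given the past at $\sigma_{j+1}$ has the form $\Phi_j(\mu_1,\dots,\mu_j,X_{\sigma_{j+1}})$. The function $\Phi_j$ inherits the Lipschitz bound in its first $j$ arguments.

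To bound its oscillation in the last argument, couple two sequences of cycles with different starting points. By fact 3, this can be done so that each pair of cycles ends at a common point with conditional probability at least $c$, after which the sequences coincide. By (21) with $p=1$, the mean total time that they spend in $Q$ before coinciding is at most $C|Q|$. The oscillation is therefore at most $C\lambda/N$.

It follows that $|\Phi_0-\mathrm E\Phi|\le C\lambda/N$, and that the martingale differences $D_j=\Phi_j-\Phi_{j-1}$ satisfy
$$
|D_j|\le\frac{\lambda\,(\mu_j(Q)+C|Q|)}{N|Q|}.
$$
By (21), their conditional $p$th moments are at most $C_p(\lambda/N)^p\operatorname{cap}(h)^{1-p}$. Rosenthal's inequality for martingales (Hall and Heyde 1980, Theorem 2.12) gives
$$
\mathrm E|\Phi-\mathrm E\Phi|^6\le C\lambda^6\big[(N\operatorname{cap}(h))^{-3}+(N\operatorname{cap}(h))^{-5}\big].
$$
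Since $N\operatorname{cap}(h)\ge1$, this proves (iv). ∎
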